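# Accelerated Interior-Point Gradient Methods for Convex Functions with Order-Preserving Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, over the nonnegative orthant, of a convex function whose subgradient is order-preserving, that is, a convex supermodular function. We assume no smoothness. The only other assumption is a polynomial growth bound on the subgradient, whose coefficient $L$ enters the complexity logarithmically. We construct a diagonally scaled interior-point gradient method whose output $\hat x$ satisfies

$$f(\hat x)\le \tfrac12\big[f((1-\mu)x)+f((1+\mu)x)\big]+\delta\qquad\text{for every } x\in[0,1]^n .$$

The method uses $\tilde O(1/\mu)$ rounds of $\tilde O(1/\mu)$ parallel subgradient evaluations, where $\tilde O$ hides a fixed power of $\ln(2nL/(\mu\delta))$. When the unit box contains a minimizer, the error after $k$ rounds is therefore controlled by the values of $f$ on the ray through that minimizer. It is $\tilde O(1/k^2)$ if $f$ has bounded curvature along this ray near the minimizer. The number of rounds is optimal, up to logarithms, among deterministic methods that make at most $n/8$ queries.

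**Key Words.** Interior-point gradient method, diagonal scaling, supermodular function, acceleration, parallel complexity.

## 1 Introduction

Diagonal scalings are an inexpensive way to adapt a gradient method to a problem with simple bounds. We consider the problem

$$\min\{f(x): x\ge 0\}, \tag{1}$$

where $f$ is convex. Upper bounds are treated in Corollary 1.

Zhang [20] proved global convergence of the interior iteration $x_{k+1}=x_k-\alpha_k d_k\circ\nabla f(x_k)$ for a large class of scalings $d_k$. In his experiment on least squares with nonnegative data, the fastest scaling had the form

$$d_k=x_k./(\nabla f(x_k)+r_k), \tag{2}$$

and he observed that its advantage tended to grow with the condition number. He left open how scalings can exploit the structure of a problem, and how much speed they can gain.

One feature of his test problem is that the gradient is *order-preserving*:

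$$x\le y\ \Longrightarrow\ \nabla f(x)\le\nabla f(y). \tag{3}$$

We show that this property can replace smoothness altogether. For a convex function satisfying (3) and a polynomial growth bound, a method based on (2) finds in $\tilde O(1/\mu)$ rounds a point $\hat x>0$ with

$$f(\hat x)\le \tfrac12\big[f((1-\mu)x)+f((1+\mu)x)\big]+\delta\qquad\text{for all } x\in[0,1]^n. \tag{4}$$

A *round* is a batch of subgradient evaluations that can be made in parallel. No Lipschitz constant, condition number or norm multiplies the error in (4).

For general convex functions on a cube, even constant relative accuracy requires polynomially many rounds in $n$, if each round has polynomially many queries [15]. Smoothing by random perturbations [10] also leaves a power of the dimension in the bound. Smoothness relative to the entropy, a standard hypothesis for multiplicative methods, does not by itself permit acceleration [1].

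Bounds essentially independent of the data are known for several explicit families that satisfy (3).

- For packing and covering linear programs, a line of work including [13, 19, 2] recently reached $\tilde O(1/\epsilon)$ parallel iterations with Diakonikolas and Kornowski [8]. For mixed packing and covering, [14] gives $\tilde O(1/\epsilon^3)$.
- For least squares with nonnegative data, [9] obtains an accelerated rate by a sequential randomized coordinate method.
- For Poisson likelihoods and D-optimal design, multiplicative gradient methods have rate $\tilde O(1/k)$ [21, 7].

These analyses use the algebraic form or the homogeneity of the objective. Property (3) itself appears in online covering with convex costs [4] and in parallel submodular maximization [6], where the guarantees are approximation ratios bounded away from one. Our result applies to the whole class, given only by a subgradient oracle.

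### 1.1 Standard form

We make two assumptions.

**A1** The function $f:\Re^n_{++}\to\Re$ is convex, and $\nabla f$ is a selection of subgradients satisfying (3).

**A2** For some $L\ge1$ and $d\ge0$, $\ \|\nabla f(t\mathbf 1)\|_\infty\le L(t+1/t)^d$ for all $t>0$.

We extend $f$ to the boundary of the orthant by lower semicontinuity. The unit box in (4) is a normalization. Any box $[0,b]$ can be rescaled to it, which changes only $L$.

Fix $\mu\in(0,1/2]$ and $\delta\in(0,1]$. The algorithm works with

$$\tilde f(y)=f(y+\eta\mathbf 1)+M_0\sum_i([y]_i-3)_+,\qquad \eta=\frac{\delta}{4^{d+1}nL},\qquad M_0=1+\|\nabla f(\eta\mathbf 1)\|_\infty,$$

using right derivatives for the added terms. This function satisfies A1. By (3), A2 and the subgradient inequality at $y+\eta\mathbf 1$,

$$[\nabla\tilde f(y)]_i\ge1\ \text{ if } [y]_i\ge3,\qquad \tilde f(y)\le f(y)+\delta/4\ \text{ if } y\in[0,2]^n. \tag{5}$$

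The following inequality, familiar from Lee and Seung [12], connects order with diagonal scaling.

**Proposition 1.** *Let $H$ be symmetric with nonnegative entries, let $U\ge0$, and let $\xi=U\circ t$. Then $\xi^TH\xi\le\sum_i [t]_i^2[U]_i[HU]_i$.*

*Proof.* Apply $2[t]_i[t]_j\le [t]_i^2+[t]_j^2$ to each term. □

### 1.2 Notations

The symbols $\circ$ and $./$ denote element-wise multiplication and division, $\mathbf 1$ is the vector of ones, and $[x]_i$ is the $i$-th component of $x$. Inequalities, positive parts and scalar functions act element-wise. Subscripts count iterations. Once a component $i$ has been fixed, we omit it from the notation. The letter $C$ denotes absolute constants that may change from line to line. Arithmetic is exact.

Section 2 describes the algorithm, and Section 3 states the main theorem with its consequences. Section 4 contains the proof. Section 5 gives the lower bound, and Section 6 discusses the sources of the method and its limitations.

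## 2 Interior-Point Gradient Algorithm

Let $\Lambda=\lceil\Lambda_0\ln(2nL/(\mu\delta))\rceil$, where $\Lambda_0$ is a sufficiently large constant depending only on $d$. Set

$$\lambda=\Lambda^3,\quad c=\Lambda^{-4},\quad \beta=\Lambda^{-11},\quad J=2\Lambda^{12},\quad \tau=\frac{\mu}{4J},\quad \rho=1+\tau,\quad K=\Big\lceil\frac{2\Lambda}{\tau}\Big\rceil .$$

We first average the objective over a short piece of each ray. With $m=\lceil1/\tau\rceil$, define

$$F(y)=\int_0^1\frac{\tilde f((1+\tau t)y)}{1+\tau t}\,dt,\qquad G(y)=\frac1m\sum_{l=0}^{m-1}\nabla\tilde f\big((1+\tau l/m)y\big).$$

One evaluation of $G$ is one round. When $\nabla F$ is available in closed form, we may take $G=\nabla F$ instead. In both cases $G$ is order-preserving. Under (3), averaging in this one direction smooths the function in every direction.

**Proposition 2.** *The function $F$ is convex on $\Re^n_{++}$, with an order-preserving, locally Lipschitz gradient. Moreover,*

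$$\nabla\tilde f(y)\le G(y)\le\nabla F(y)\le\nabla\tilde f(\rho y),\qquad \nabla F(y)-G(y)\le\tau[\nabla\tilde f(\rho y)-\nabla\tilde f(y)], \tag{6}$$

*and wherever the Hessian exists,*

$$\tau\nabla^2F(y)\,y\le2[\nabla\tilde f(\rho^2y)-\nabla\tilde f(y)]. \tag{7}$$

*Proof.* The map $\Gamma(y)=\int_0^1\nabla\tilde f((1+\tau t)y)\,dt$ is an order-preserving selection of subgradients of $F$. The function $\psi(t)=\nabla\tilde f(ty)-\nabla\tilde f(y)$ is nonnegative and nondecreasing for $t\ge1$. Hence, for $1\le s\le\rho$,

$$\Gamma(sy)-\Gamma(y)=\frac1{s\tau}\int_s^{s\rho}\psi-\frac1\tau\int_1^\rho\psi\le\frac{(s-1)\rho}{\tau}\,\psi(\rho^2).$$

If $y/s\le y'\le sy$, then $\Gamma(y')$ lies between $\Gamma(y/s)$ and $\Gamma(sy)$. Thus $\Gamma$ is locally Lipschitz, so $\Gamma=\nabla F$, and (7) follows. The bounds (6) are those for a left Riemann sum of a monotone function. □

The algorithm keeps several ordered copies of the iterate. A *chain* is an array $Y=(y^j)_{-J<j\le J}$ of vectors in $(0,200/\tau]^n$ with $y^j\le y^{j+1}$. Levels $j\ge1$ are *upper* and levels $j\le0$ are *lower*. The sign $\pm$ attached to a level is $+$ for upper levels and $-$ for lower levels.

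Choose weights $\kappa_j$ proportional to $e^{-\beta|j-1/2|}$, so that each half has total weight one. Write $G^j(Y)=G(\rho^jy^j)$ and

$$p(Y)=\eta\mathbf 1+\sum_{j\ge1}\kappa_jG^j(Y),\qquad q(Y)=\eta\mathbf 1-\sum_{j\le0}\kappa_jG^j(Y),\qquad \gamma=(p-q)./p .$$

The vector $p$ is nondecreasing in $Y$, and $q$ is nonincreasing. The difference $g=p-q$ is a weighted sum of gradients. Since $z\circ\gamma=[z./(g+q)]\circ g$, the direction used below carries the scaling (2) with $r=q$.

Finally, let $\sigma(u)=100\int_u^\Lambda te^{-t}dt$ and $m_0=\tau^{-1}\ln\rho\,\sum_j\kappa_j\rho^{-j}$.

**Accelerated IPG Algorithm:**

Let every level of $X_0=Y_0$ equal $6\cdot\mathbf 1$. Set $\mathcal C_0=\emptyset$, $u_0=\Lambda\mathbf 1$ and $s_0=0$. Write $p_k,q_k,\gamma_k$ for the values at $Y_k$, and $z_k=100\exp(-u_k)$.

**For** $k=0,\dots,K-1$

1. Let $v_k=z_k-\lambda\, z_k\circ\gamma_k$.
2. Set $S=\mathcal C_k$ and $b=0$. For $j=J,J-1,\dots,1-J$:
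   - obtain $w^j$ from $x_k^j$ by adding $v_k$ in the components belonging to $S$;
   - add $\kappa_j[G(\rho^jw^j)-G(\rho^jx_k^j)]$ to $b$;
   - remove from $S$ every $i$ with $[b]_i>[p_k]_i$.
3. With $W=(w^j)$, set $X_{k+1}=W/\rho$ and
$$\mathcal C_{k+1}=\{i:[\gamma(X_{k+1})]_i\le c\},\qquad \mathcal A_k=\mathcal C_k\cap\mathcal C_{k+1}.$$
4. Set $s_{k+1}=\sigma(u_k)$ on $\mathcal A_k$ and $s_{k+1}=0$ elsewhere. Obtain $Y_{k+1}$ from $X_{k+1}$ by subtracting $8s_{k+1}$ from every lower level.
5. Set $u_{k+1}=\Lambda$ outside $\mathcal A_k$. In each component of $\mathcal A_k$, set $u_{k+1}=\min(\hat u,\Lambda)$, where
$$q_{k+1}\hat u=q_ku_k+\tfrac18(p_{k+1}-q_{k+1})+\tau\Lambda q_{k+1}. \tag{8}$$

**End**

**Return** $\hat x=\eta\mathbf 1+m_0^{-1}\sum_j\kappa_jx_K^j$.

The vector $z_k$ is a positive momentum, and $q_k$ is its diagonal metric. Step 2 first tries the move on levels of negligible weight, so that a steep part of $f$ is detected before much weight reaches it. Steps 3 and 5 discard the momentum of a component whose gradient has become noticeably positive. The shift in Step 4 cancels, to first order, the error caused by changing the metric.

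## 3 Main Result

We first describe the class of functions, and then state the complexity bound.

### 3.1 Convex Supermodular Functions

For a twice differentiable convex function, A1 says that the Hessian has nonnegative entries. In general, A1 holds for every convex supermodular function, with $\nabla f$ the vector of right partial derivatives. This vector is order-preserving and upper semicontinuous. It is therefore a limit of gradients taken from above, and hence a subgradient.

The class is closed under sums, expectations, addition of linear functions and composition with nonnegative matrices. It includes the following.

1. *Ridge sums* $a_0^Tx+\sum_l\varphi_l([Ax]_l)$, with $A\ge0$ and arbitrary convex functions $\varphi_l$.
2. The function $-\ln\det\sum_i[x]_iA_i$, with positive semidefinite $A_i$ whose sum is nonsingular.
3. Minus the optimal profit of a transportation problem as a function of the supply capacities [18], and hence its expectation over random demands.

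For a ridge sum, $\nabla F$ is obtained by replacing each derivative $\varphi_l'$ by a divided difference of $\varphi_l$. It costs one product with $A$, one with $A^T$, and two values of each $\varphi_l$.

### 3.2 Global Complexity

**Theorem 1.** *Let $f$ satisfy A1 and A2, and let $\mu\in(0,1/2]$ and $\delta\in(0,1]$. Then the Accelerated IPG Algorithm is well defined, and its output $\hat x>0$ satisfies (4). It evaluates $G$ at $O(\Lambda^{25}/\mu)$ points. Each evaluation consists of $O(\Lambda^{12}/\mu)$ parallel subgradient queries on one line segment, or of one evaluation of $\nabla F$.*

The proof is given in the next section.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

**(a)** *If (1) has a solution $x^*\in[0,1]^n$, then $f(\hat x)-f(x^*)\le\mu\,[f(0)-f(x^*)]+\delta$.*

**(b)** *If, in addition, $t\mapsto f(tx^*)$ has second derivative at most $H$ on $[1/2,3/2]$, then $f(\hat x)-f(x^*)\le H\mu^2/2+\delta$.*

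**(c)** *Suppose that $\nabla f\ge-L\mathbf 1$, and let $x^*$ minimize $f$ over $[0,1]^n$. Run the algorithm on $f+L\sum_i([x]_i-1)_+$, with $2L$ in place of $L$. Then $\min(\hat x,\mathbf 1)$ satisfies the bound in (a).*

*Proof.* For (a), take $x=x^*/(1+\mu)$ in (4) and use convexity on the segment $[0,x^*]$. For (b), take $x=x^*$. For (c), apply (a) to the penalized function and use $f(\min(x,\mathbf 1))\le f(x)+L\sum_i([x]_i-1)_+$. □

Several observations indicate the scope of these statements.

- By (c), a nonsmooth convex supermodular function can be minimized over a box to relative accuracy $\epsilon$, plus an additive $\delta$, in $\tilde O(1/\epsilon)$ rounds. The dimension and the Lipschitz constant enter only logarithmically.

- Consider Zhang's example $f=\frac12\|Ax-b\|^2$ with $A\ge0$, normalized so that $b$ and the columns of $A$ have unit length. Then $[x^*]_i\le\|Ax^*\|\le1$, and we may take $L=n+1$ and $d=H=1$. Accuracy $\epsilon$ costs $\tilde O(\epsilon^{-1/2})$ matrix-vector products, whatever the condition number.

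- Let $f=\mathbf 1^Tx-r^{-1}\ln\det\sum_i[x]_iA_i$, with matrices of order $r$. Here $L=d=1$, $\mathbf 1^Tx^*=1$ and $H=4$. D-optimal design and mixture likelihood estimation therefore take $\tilde O(\epsilon^{-1/2})$ rounds.

- Suppose that $Px\le\mathbf 1$, $Qx\ge\mathbf 1$ has a solution in $[0,1]^n$, where $P,Q\ge0$. Apply the theorem with $\mu=\delta=\epsilon$ to
$$f(x)=\sum_l([Px]_l-1-\epsilon)_++\sum_l(1-\epsilon-[Qx]_l)_+ .$$
The output satisfies every constraint within $2\epsilon$ after $\tilde O(1/\epsilon)$ matrix-vector products.

## 4 Proof of Convergence

The proof consists of five lemmas. Lemma 1 shows that the quantities $p$ and $q$ change slowly under contraction. Lemma 2 establishes the invariants of the algorithm. Lemma 3 proves approximate dual feasibility of the averaged gradient. Lemmas 4 and 5 give an energy inequality.

Let $M\ge1$ bound $\|\nabla\tilde f\|_\infty$ on $[0,400/\tau]^n$. By A1 and A2, we may take $M$ bounded by a polynomial in $\Lambda$ and $nL/(\mu\delta)$ depending only on $d$. We choose $\Lambda_0$ so large that, for all absolute constants occurring below,

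$$\Lambda\ge C\ln(1/\tau),\qquad Cn\Lambda Me^{-\Lambda}\le\tau\beta\eta. \tag{9}$$

Put $T=\Lambda^6$. Then $Tc=\Lambda^2$ and $T\beta=c/\Lambda$. To define $G^j(Y)$ a few levels beyond the ends of a chain, we repeat its end vectors. The vectors $G^j(Y)$ are nondecreasing in $j$.

Define the convex function

$$\Phi(Y)=\sum_j\kappa_j\big[\rho^{-j}F(\rho^jy^j)\pm\eta\mathbf 1^Ty^j\big].$$

Its gradient is order-preserving. Let $\bar p,\bar q$ be defined like $p,q$, with $\nabla F$ in place of $G$. The partial gradients of $\Phi$ sum to $\bar p$ over the upper levels and to $-\bar q$ over the lower levels.

**Lemma 1.** *Every chain satisfies $p+q\ge2\eta\mathbf 1$ and*

$$\sum_j\kappa_j(G^{j+4}-G^{j-4})\le C\beta(p+q), \tag{10}$$

$$0\le\bar p-p\le C\tau\beta(p+q),\qquad 0\le q-\bar q\le C\tau\beta(p+q). \tag{11}$$

*Let $Y,Y'$ be chains with $\rho^lY'\ge Y$ for an integer $0\le l\le3T$, and use primes for values at $Y'$. In any component with $q\le2p$,*

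$$p'\ge(1-Cl\beta)p>0,\qquad q'\le q+Cl\beta p,\qquad \gamma'\ge\min(\gamma,1)-Cl\beta. \tag{12}$$

*If also $|\gamma|,|\gamma'|\le c$, then $p,q,p',q'$ agree within a factor $1+3c$.*

*Proof.* Summation by parts gives

$$p+q=2\eta\mathbf 1+\sum_{|j|<J}t_j(G^{j+1}-G^j),$$

where $t_j=\sum_{h>j}\kappa_h$ for $j\ge0$ and $t_j=\sum_{h\le j}\kappa_h$ for $j<0$. All terms are nonnegative.

On the left of (10), the increment $G^{j+1}-G^j$ is multiplied by at most eight weights with indices near $j$. If $|j|\le J/2$, each of these is at most $C\beta t_j$, because $t_j$ is a geometric sum with at least $1/\beta$ terms. The other increments contribute at most $CMe^{-\Lambda}\le\beta\eta$ in total. This proves (10). Then (11) follows from (6).

Next, $G^j(Y/\rho)\ge G^{j-1}(Y)$. By (10), dividing a chain by $\rho$ lowers $p$ and raises $q$ by at most $C\beta(p+q)$. During $l\le3T$ such divisions, $p+q$ at most doubles. Since $Y'\ge Y/\rho^l$ and $0<p+q\le3p$, the first two bounds in (12) follow, and they imply the third.

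The last assertion follows from (12), the identities $q=(1-\gamma)p$ and $q'=(1-\gamma')p'$, and $l\beta\le3c/\Lambda$. □

Let $\theta_k=u_k-u_{k-1}$ on $\mathcal A_{k-1}$, and let $\theta_k=0$ elsewhere and for $k=0$. Then

$$s_k=\sigma(u_k-\theta_k),\qquad p(X_k)=p_k,\qquad q(X_k)\le q_k .$$

We will use five conditions. A condition is void when it refers to a negative iteration count.

**C1** $X_k$ and $Y_k$ are chains, $\rho X_k\ge X_{k-1}$, and $\rho Y_k\ge Y_{k-1}$.

**C2** Each component in $\mathcal A_{k-1}$ was advanced at every level in Step 2, and satisfies $\rho y_k^j-y_{k-1}^j\ge z_{k-1}/2$ for all $j$.

**C3** If $i\notin\mathcal C_{k-\Lambda^2}$, then $[\gamma_k]_i>c/2$.

**C4** $p_k>0$ and $\gamma_k\ge-c$. Consequently, $|\gamma_k|\le c$ on $\mathcal C_k$.

**C5** $1\le u_k\le\Lambda$ and $|\theta_k|\le5\Lambda c$. Consequently, $0\le s_k\le2\Lambda z_k$.

**Lemma 2.** *Conditions C1–C5 hold for $0\le k\le K$.*

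*Proof.* By (5), $p_0>0>q_0$. Thus $\gamma_0>1$, and the conditions hold at $k=0$. Assume that they hold up to $k$.

*C1 and C2.* The set $S$ shrinks as $j$ decreases, so the levels of $W$ are ordered. On $\mathcal C_k$ we have $|v_k-z_k|\le z_k/\Lambda$, and hence $0<v_k\le100$. Inductively, all entries of $X_{k+1}$ are at most $100/\tau$. Therefore $W$ and $X_{k+1}$ are chains, and $p(X_{k+1})>0$ by (12).

Suppose that a component is removed from $S$. Then

$$(p-q)(W)>(p-q)(X_k)+p_k\ge(1-c)p_k,\qquad q(W)\le(1+c)p_k .$$

Hence $\gamma(W)\ge1/3$, and (12) excludes the component from $\mathcal C_{k+1}$. So the components in $\mathcal A_k$ are advanced at every level. For them,

$$\rho y_{k+1}^j-y_k^j=\begin{cases}v_k,&j\ge1,\\ v_k-8(\rho s_{k+1}-s_k),&j\le0.\end{cases} \tag{13}$$

Since $|\rho s_{k+1}-s_k|\le C\Lambda z_k(|\theta_k|+\tau)\le Cz_k/\Lambda^2$, both expressions are at least $z_k/2$. Outside $\mathcal A_k$ we have $\rho Y_{k+1}=W\ge X_k\ge Y_k$. Thus $Y_{k+1}$ is positive. It is ordered because $s_{k+1}\ge0$.

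*C3.* Let $l=k+1-\Lambda^2\ge0$. We claim that $\rho^{\Lambda^2}Y_{k+1}\ge X_l$. In a component where $s_t=0$ for some $l\le t\le k+1$, the claim follows from C1, since $Y_t=X_t$ there.

Any other component belongs to $\mathcal A_t$ for all $l\le t\le k$. By C5, $z_t\ge z_l/2$ throughout. By C2,

$$\rho^{\Lambda^2}y_{k+1}^j-y_l^j\ge\Lambda^2z_l/4\ge8s_l,$$

which proves the claim. If $i\notin\mathcal C_l$, then $\gamma(X_l)>c$, and (12) gives $\gamma_{k+1}>c/2$.

*C4.* Suppose that $\gamma_{k+1}<-c$ in some component. By (12), $\gamma_l\le-c/2$ during the preceding $2T$ iterations. Since $\gamma_0>1$, the integer $a=k+1-2T$ is positive. By C3, the component belongs to $\mathcal C_l$ for $a\le l\le a+T$. Equation (8) and the last assertion of Lemma 1 then give

$$q_{l+1}u_{l+1}\le q_lu_l-cq_a/20\qquad(a\le l<a+T).$$

Thus $q_{a+T}u_{a+T}\le(\Lambda-\Lambda^2/20)q_a<0$, a contradiction.

*C5.* Fix $i\in\mathcal A_k$. By Lemma 1 and (8),

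$$|\theta_{k+1}|\le|\hat u-u_k|\le5\Lambda c. \tag{14}$$

Also $x_{k+1}^j\ge z_k/2$ and $\rho^j\ge1/2$ at every level. If $z_k\ge12$, then (5) would give $q(X_{k+1})<0$, contrary to $i\in\mathcal C_{k+1}$. Hence $z_k<12$, so $u_k>2$ and $u_{k+1}\ge1$. □

**Lemma 3.** *Let $h_k=\rho^k[p_k-q_k+\tau\Lambda^2(p_k+q_k)]$. Then $\sum_{k=1}^Kh_k\ge0$.*

*Proof.* Fix a component and put $\Pi_k=8\rho^kq_ku_k$. If it belongs to $\mathcal A_k$, then (8) gives

$$\Pi_{k+1}-\Pi_k\le\rho^{k+1}\big[p_{k+1}-q_{k+1}+8\tau\Lambda(q_k+q_{k+1})\big]\le h_{k+1}. \tag{15}$$

Terms with $\gamma_k>c/2$ are positive. It suffices to consider a maximal interval $[a,b]\subset[1,K]$ on which $\gamma_k\le c/2$. Since $\gamma_{a-1}>c/2$, (12) gives $\gamma_k\ge c/4$ for $a\le k\le\min(b,a+2T)$. This settles the case $b\le a+2T$.

Otherwise, let $a'=a+T$ and $b'=b-\Lambda^2$. By C3, the component belongs to $\mathcal C_k$ for $a\le k\le b'$. We have $|\gamma_k|\le c$ on all of $[a,b]$. Lemma 1 and (15) therefore give

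$$\sum_{k=a}^{a'}h_k\ge\frac{Tc}{8}\rho^{a'}q_{a'}\ge\Pi_{a'},\qquad \sum_{k=a'+1}^{b'}h_k\ge\Pi_{b'}-\Pi_{a'},$$

$$\sum_{k=b'+1}^{b}h_k\ge-2\Lambda^2c\,\rho^{b'}q_{b'}\ge-\Pi_{b'}.$$

Adding the three bounds proves the lemma. □

A gradient component may increase abruptly during a step. The next lemma controls its decreases, using only curvature along rays.

**Lemma 4.** *Let $\phi$ be convex, with an order-preserving, locally Lipschitz gradient. Let $y>0$, $U\ge0$ and $y^+=(y+U)/\rho$. Suppose that $B>0$ and that $2\tau\nabla^2\phi(w)w\le B$ for almost all $w$ near the segment $[y,y^+]$. Then, with $N=(\nabla\phi(y)-\nabla\phi(y^+))_+$,*

$$\phi(y)-\phi(y^+)-\nabla\phi(y^+)^T(y-y^+)\ge\frac1{\ln(1/\tau)}\sum_i\frac{[U]_i\,([N]_i-\tau[B]_i)_+^2}{[B]_i}.$$

*Proof.* Put $\Delta=y^+-y=(U-\tau y)/\rho$. The Hessian has nonnegative entries, and $y\le2w$ near the segment. By mollifying $\phi$ and passing to the limit, we may assume that it is smooth and that $H_t=\nabla^2\phi(y+t\Delta)$ satisfies $\tau H_ty\le B$.

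Let $a(t)=(-H_t\Delta)_+$. Then $a(t)\le B$. On the support of $a(t)$ we have $H_tU\le\tau H_ty\le B$. Take $\xi=-U\circ a(t)./B$. Positive semidefiniteness and Proposition 1 give

$$\Delta^TH_t\Delta\ge2\xi^TH_t\Delta-\xi^TH_t\xi\ge\sum_i[U]_i[a(t)]_i^2/[B]_i .$$

The left side of the lemma equals $\int_0^1t\,\Delta^TH_t\Delta\,dt$. Splitting the following integral at $t=\tau$ and applying the Cauchy–Schwarz inequality gives

$$N\le\int_0^1a(t)\,dt\le\tau B+\Big(\ln(1/\tau)\int_0^1t\,a(t)^2dt\Big)^{1/2}.$$

These estimates prove the claim. □

We now define the energy. Let $\Psi_k=0$ outside $\mathcal C_k$. In each component of $\mathcal C_k$, let

$$\Psi_k=8q_k(z_k-s_k)+p_kz_k\big(\theta_k^2-\lambda\gamma_k|\gamma_k|\big).$$

Set

$$E_k=\Phi(Y_k)+\mathbf 1^T\Psi_k,\qquad \ell_k=\Phi(Y_k)-\langle\nabla\Phi(Y_k),Y_k\rangle,\qquad \chi=\Lambda Me^{-\Lambda}.$$

**Lemma 5.** *We have $E_k\ge\Phi(X_k)$ for $k\le K$, and $\rho E_{k+1}\le E_k+\tau\ell_{k+1}+Cn\chi$ for $k<K$.*

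*Proof.* On $\mathcal C_k$, (11) gives $\bar q(X_k)\ge(1-2c)p_k$. With C4 and C5, this yields

$$-8s_k\bar q(X_k)-\Psi_k\le p_kz_k(C\Lambda c-7+\lambda c^2)\le-6p_kz_k. \tag{16}$$

Convexity gives $\Phi(X_k)-\Phi(Y_k)\le-8s_k^T\bar q(X_k)$. The first assertion follows. We prove the second in three steps.

*Step 1: components that lose their momentum.* Fix $i\in\mathcal C_k\setminus\mathcal A_k$, and let $j$ be the lowest level at which it is advanced. By (6), the partial derivatives of $\Phi$ at $W$, summed over the levels $l\ge j$, are at most

$$\sum_{l\ge j}\kappa_l\Big\{[G^l(X_k)\pm\eta]+[G^{l+1}(X_k)-G^l(X_k)]+[G^{l+1}(W)-G^{l+1}(X_k)]\Big\}.$$

The numbers $G^l(X_k)\pm\eta$ are nondecreasing in $l$, with upper mean $p_k$ and lower mean $-q(X_k)<0$. So the first terms sum to at most $\max(2p_k,\,p_k+q(X_k))\le(2+c)p_k$. By (10), the second terms sum to at most $C\beta p_k$. The component was still in $S$ when level $j$ was reached, so the third terms sum to at most $e^\beta p_k+2M\kappa_J$. The total is at most $4p_k$.

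Let $\tilde Y$ agree with $Y_k$ on $\mathcal A_k$ and with $W$ elsewhere. We pass from $Y_k$ to $\tilde Y$ by two increasing moves in the components of $\mathcal C_k\setminus\mathcal A_k$. The first removes the shifts $8s_k$ and stays below $X_k$. The second adds the advances and stays below $W$. Since $\nabla\Phi$ is order-preserving, (16) gives

$$\Phi(\tilde Y)-\Phi(Y_k)\le\sum_{i\in\mathcal C_k\setminus\mathcal A_k}\big(-8s_k\bar q(X_k)+4p_kv_k\big)\le\sum_{i\notin\mathcal A_k}\Psi_k. \tag{17}$$

Outside $\mathcal A_k$ we also have $\Psi_{k+1}\le C\chi$, because $u_{k+1}=\Lambda$.

*Step 2: the remaining move.* Write $\rho Y_{k+1}=\tilde Y+U$. The array $U$ is supported on $\mathcal A_k$, where it is given by (13). We have the identity

$$\rho\Phi(Y_{k+1})=\Phi(\tilde Y)+\tau\ell_{k+1}+\langle\nabla\Phi(Y_{k+1}),U\rangle-D, \tag{18}$$

where $D=\Phi(\tilde Y)-\Phi(Y_{k+1})-\langle\nabla\Phi(Y_{k+1}),\tilde Y-Y_{k+1}\rangle$.

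Near the segment $[\tilde y^j,y_{k+1}^j]$, all points lie between $y_k^j/\rho^2$ and $\rho^2y_{k+1}^j$. By (6) and (7), Lemma 4 applies to the $j$-th term of $\Phi$ with

$$B^j=4\kappa_j\big[G^{j+4}(Y_{k+1})-G^{j-4}(Y_k)+\beta\eta\mathbf 1\big].$$

Fix $i\in\mathcal A_k$. From now on, unprimed quantities refer to iteration $k$ and primed quantities to iteration $k+1$. Put

$$\omega=\max(0,\ p-p',\ q'-q)/p,$$

so that $\omega\le C\beta$ by (12). By (10) and $|\gamma|,|\gamma'|\le c$, we have $\sum_jB^j\le Ccp$. By (11) and $\tilde Y\ge Y_k$, the gradient decreases $N^j$ in Lemma 4 satisfy $\sum_jN^j\ge(\omega-C\tau\beta)p$.

Now sum Lemma 4 over the levels, using $U^j\ge z/2$ and the Cauchy–Schwarz inequality. We obtain

$$D\ge\sum_{i\in\mathcal A_k}\frac{pz\,(\omega-\tau)_+^2}{Cc\ln(1/\tau)}. \tag{19}$$

*Step 3: a component that keeps its momentum.* For $i\in\mathcal A_k$, let $R$ be its contribution to $\langle\nabla\Phi(Y_{k+1}),U\rangle$, plus $\rho\Psi'-\Psi$. By (11) and (13),

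$$\begin{aligned}R\le{}&p'\gamma'v-8(q'-q)s+8(q'z'-qz)+C\tau pz\\&+\rho p'z'(\theta'^2-\lambda\gamma'|\gamma'|)-pz(\theta^2-\lambda\gamma|\gamma|).\end{aligned} \tag{20}$$

Let $\Xi=\gamma^2+\gamma'^2+\omega^2$. The definition of $\omega$ gives $(1-\gamma')(1-\omega)p\le q'\le q+\omega p$ and $p'\ge(1-\omega)p$. Together with (8), these imply

$$\gamma'\ge\gamma-3\omega,\qquad |q'-q|\le Cp\sqrt\Xi,\qquad \theta'^2\le(\hat u-u)^2\le C\Lambda^2\Xi+\tau. \tag{21}$$

By (14),

$$z'\le z\big[1-(\hat u-u)+(\hat u-u)^2\big]+100e^{-\Lambda}.$$

Equation (8) reads $q'(\hat u-u)=u(q-q')+p'\gamma'/8+\tau\Lambda q'$. Also, $s'=(1+u)z-100(1+\Lambda)e^{-\Lambda}$. Therefore

$$8(q'z'-qz)\le8(q'-q)s'-p'\gamma'z-8\tau\Lambda q'z+Cpz(\Lambda^2\Xi+\tau)+C\chi .$$

Substitute this in (20). The change of metric now appears only in the product

$$8(q'-q)(s'-s)\le Cpz\Lambda|\theta|\sqrt\Xi\le pz\theta^2+Cpz\Lambda^2\Xi .$$

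Moreover, $v-z=-\lambda z\gamma$, $\ p'=p(1+O(c))$, $\ \rho p'z'=pz(1+O(\Lambda c))$ and $\lambda\Lambda c=1$. Hence

$$R\le pz\Big\{\lambda\big[-\gamma\gamma'-\gamma'|\gamma'|+\gamma|\gamma|\big]+C\Lambda^2\Xi-\tau\Lambda\Big\}+C\chi. \tag{22}$$

We claim that the square bracket is at most $-\frac14(\gamma^2+\gamma'^2)+23\omega^2$. Write

$$-\gamma\gamma'=\tfrac12(\gamma'-\gamma)^2-\tfrac12(\gamma^2+\gamma'^2).$$

If $\gamma'\ge\gamma$, the claim follows from $\gamma'|\gamma'|-\gamma|\gamma|\ge\frac12(\gamma'-\gamma)^2$. Otherwise $0<\gamma-\gamma'\le3\omega$ by (21), and the claim follows from

$$\gamma|\gamma|-\gamma'|\gamma'|\le3\omega(|\gamma|+|\gamma'|)\le\tfrac14(\gamma^2+\gamma'^2)+18\omega^2 .$$

Since $\lambda=\Lambda^3$, the negative term absorbs $C\Lambda^2(\gamma^2+\gamma'^2)$ in (22). Using $\omega^2\le2(\omega-\tau)_+^2+2\tau^2$, we conclude that

$$R\le C\lambda\,pz\,(\omega-\tau)_+^2+C\chi .$$

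By (9) and (19), these bounds sum to at most $D+Cn\chi$. Combining this with (17) and (18) proves the lemma. □

**Proof of Theorem 1.** Lemma 2 shows that the algorithm is well defined. Each iteration needs at most $5J$ new values of $G$, which gives the stated counts.

Fix $x\in[0,1]^n$. Let $X^*$ be the array with levels $(1\pm\tau\Lambda^2)m_0x/2$. By convexity and (11),

$$\Phi(X^*)\ge\ell_k+\langle\nabla\Phi(Y_k),X^*\rangle\ge\ell_k+\tfrac12m_0\,\rho^{-k}x^Th_k .$$

Lemma 3 therefore gives $\tau\sum_{k=1}^K\rho^{k-1}\ell_k\le(\rho^K-1)\Phi(X^*)$.

Sum the recursion of Lemma 5 with weights $\rho^k$. Since $E_0=\Phi(X_0)\le\Phi(X^*)+CnM$ and $\rho^{-K}\le e^{-\Lambda}$, condition (9) yields

$$\Phi(X_K)\le\Phi(X^*)+CnMe^{-\Lambda}+Cn\chi/\tau\le\Phi(X^*)+\eta. \tag{23}$$

Apart from its linear term, $\Phi(Y)/m_0$ is an average of values of $\tilde f$, taken at points with barycenter $m_0^{-1}\sum_j\kappa_jy^j$. The linear term is nonnegative on chains. Thus Jensen's inequality gives $f(\hat x)\le\Phi(X_K)/m_0$.

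For $Y=X^*$, the averaged points have the form $tx$, where $t$ has mean one. From $2\rho^{-J-1}\le m_0\le2\rho^J$ we obtain $m_0\ge1$ and

$$|\ln t|\le\tau(2J+1+2\Lambda^2)\le0.6\mu .$$

Hence $t\in[1-\mu,1+\mu]$. By convexity and (5),

$$\Phi(X^*)/m_0\le\tfrac12\big[f((1-\mu)x)+f((1+\mu)x)\big]+\delta/4+n\eta .$$

Since $n\eta\le\delta/4$, inequality (23) gives (4). □

## 5 A Worst-Case Example

We now show that the dependence of the number of rounds on $\mu$ is optimal up to logarithms. The construction adapts the smoothed maxima of Guzmán and Nemirovski [11]. We count a method's output as a final round with one query.

**Theorem 2.** *Let $n$ be even and $3\le R\le n/8$. Consider a deterministic method that queries values and gradients in at most $R$ rounds, at no more than $n/8$ points in total. Suppose that it guarantees (4), with $\delta=\mu^2$ and $\mu\le1/2$, for every differentiable $f$ satisfying A1 and A2 with $L=n+1$ and $d=1$. Then $R^2\ln R\ge1/(240\mu^2)$.*

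*Proof.* Put $b=R^{-3/2}/20$, $r=1+1/\ln R$ and $H=4\ln R/b$. For $s\in\Re^R$, define

$$\phi(s)=\max\{\pi^Ts-b\|\pi\|_r^2:\ \pi\ge0,\ \mathbf 1^T\pi=1\}.$$

The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in the $r$-norm, and $\|\cdot\|_1\le e\|\cdot\|_r$. Hence $\nabla\phi$ is $H$-Lipschitz from the $\infty$-norm to the $1$-norm. Also, $\max_j[s]_j-b\le\phi(s)\le\max_j[s]_j$.

The partial derivatives of $\|\pi\|_r^2$ lie in $[0,2]$ on the simplex. The maximizing $\pi$ therefore vanishes in every component with $[s]_j<\max_l[s]_l-2b$.

Split $x=(x',x'')$ into two halves and write $y=x'-x''$. For vectors $a_1,\dots,a_R\in[-1,1]^{n/2}$, let

$$f(x)=H^{-1}\phi\big((a_j^Ty-3bj)_{j=1}^R\big)+\tfrac12(\mathbf 1^Tx-1)^2 .$$

The gradient of the first term is $1$-Lipschitz from the $1$-norm to the $\infty$-norm. The second term then makes $\nabla f$ order-preserving. Assumption A2 holds with $L=n+1$ and $d=1$.

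Choose $a_j$ after the queries of round $j$ have been made. Require it to be orthogonal to $a_1,\dots,a_{j-1}$ and to the $y$-parts of all queries so far. These are at most $n/4$ linear equations. Taking a vertex of the resulting section of the cube gives $\|a_j\|^2\ge n/4$.

At a query in round $l$, we have $a_j^Ty=0$ for all $j\ge l$. The answer thus depends only on $a_1,\dots,a_l$, so the construction is consistent. At every query, including the output, $f\ge-4bR/H$.

On the other hand, let

$$\bar y=-(nR/2)^{-1/2}\sum_ja_j/\|a_j\| .$$

Then $\|\bar y\|_1\le1$ and $a_j^T\bar y\le-(2R)^{-1/2}$ for all $j$. Choose $\bar x\ge0$ with $\mathbf 1^T\bar x=1$ and $\bar x'-\bar x''=\bar y$. The right side of (4) at $\bar x$ is at most $-(2R)^{-1/2}/H+3\mu^2/2$. Consequently,

$$\tfrac32\mu^2\ge\frac{(2R)^{-1/2}-4bR}{H}\ge\frac1{160R^2\ln R}.\qquad□$$

For $n$ of order $\mu^{-3}$ and small $\mu$, our algorithm makes fewer than $n/8$ queries. In this range, Theorems 1 and 2 agree up to a power of $\ln(1/\mu)$.

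## 6 Discussions

Several ingredients of the method have earlier sources. The scaled gradient in Step 1 comes from Zhang [20]. The coupling of an averaged iterate with a multiplicatively updated vector follows Nesterov [16] and Auslander and Teboulle [3]. The comparison of $p$ with $q$ resembles Young's comparison of packing and covering gradients [19].

The shift in Step 4 was suggested by Sherman's area-convex regularizers [17], which Boob, Sawlani and Wang [5] applied to mixed packing and covering with a width-dependent bound. Those regularizers are built from an explicit matrix. Here the ordered chain supplies the metric from subgradient queries alone. The one-sided estimate of Lemma 4 allows the proof to proceed without any bound on upward jumps of the gradient.

Theorem 1 is a complexity result. Its logarithmic factors are large, we have not tried to reduce them, and we make no claim about practical speed. For a general oracle, the total number of subgradient evaluations is $\tilde O(\mu^{-2})$, although the number of rounds is $\tilde O(\mu^{-1})$. For ridge sums, $\tilde O(\mu^{-1})$ matrix-vector products suffice. Whether $\tilde O(\mu^{-1})$ subgradient evaluations suffice for the whole class remains open.

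## References

[1] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[2] Z. Allen-Zhu and L. Orecchia. Using optimization to solve positive LPs faster in parallel. arXiv:1407.1925, 2014.

[3] A. Auslander and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 16 (2006), 697–725.

[4] Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. Proc. FOCS, 2016.

[5] D. Boob, S. Sawlani and D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. arXiv:1909.12387, 2019.

[6] C. Chekuri and K. Quanrud. Submodular function maximization in parallel via the multilinear relaxation. Proc. SODA, 2019.

[7] C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.

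[8] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[9] J. Diakonikolas, C. Li, S. Padmanabhan and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808, 2022.

[10] J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim. 22 (2012), 674–701.

[11] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31 (2015), 1–14.

[12] D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. Advances in Neural Information Processing Systems 13, 2001.

[13] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. Proc. STOC, 1993.

[14] M. W. Mahoney, S. Rao, D. Wang and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. Proc. ICALP, 2016.

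[15] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (1994), 451–463.

[16] Yu. Nesterov. Smooth minimization of non-smooth functions. Math. Program. 103 (2005), 127–152.

[17] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. Proc. STOC, 2017.

[18] D. M. Topkis. *Supermodularity and Complementarity.* Princeton University Press, 1998.

[19] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. Proc. FOCS, 2001.

[20] Y. Zhang. Interior-point gradient methods with diagonal-scalings for simple-bound constrained optimization. CAAM Technical Report TR04-06, Rice University, 2004.

[21] R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198, revised 2026.
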